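# A Short Proof of the Equilibrium Throughput Equation of IEEE 802.11 DCF with Poisson Attempts

Claude

*Autonomous unpublished manuscript*

**Abstract** — The main theorem of Yin, Wong, and Lee gives the equilibrium throughput of a buffered IEEE 802.11 DCF network, assuming Poisson transmission attempts. Their proof solves a Markov chain for the head-of-line packet. The shortest earlier route known to us applies the renewal-reward theorem to the channel. We prove the theorem, under the same equilibrium and Poisson assumptions, with neither tool. A mini-slot belongs to exactly one idle, successful, or collided period, and adding the probabilities of these alternatives yields the equation. The argument holds for any backoff rule and needs no independence between periods. We also show that the throughput curve takes each positive value below its maximum exactly twice. For their packet model with no cut-off phase, we give a short proof of the known moment condition behind bounded delay.

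*Keywords: IEEE 802.11 DCF, throughput equation, equilibrium, exponential backoff.*

## I. INTRODUCTION AND OVERVIEW

Nodes in an IEEE 802.11 wireless network share one channel through the distributed coordination function (DCF). A node may transmit only after sensing the channel idle. A lone transmission succeeds, while simultaneous transmissions collide and are retried after a random backoff. From the viewpoint of the channel, the Basic and RTS/CTS access mechanisms differ in how long a success and a collision last.

The classical throughput analysis of carrier sensing is due to Kleinrock and Tobagi [2], who assumed Poisson attempts and divided the mean useful time in a renewal cycle by the mean cycle length. Bianchi [3] expressed the saturation throughput of the DCF as a ratio of the same kind, and obtained the attempt probability from a Markov chain. That chain was later replaced by elementary conditioning in [4] and by a renewal argument in [5].

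Non-saturated networks were studied in [1], [6], and [7]. Theorem 1 of Yin, Wong, and Lee [1] is the characteristic equation of throughput for buffered nodes with general exponential backoff. Its proof finds the time-average state probabilities of a head-of-line (HOL) packet, and inserts them into two large-population approximations. It then combines their quotient with a renewal formula for the availability of the channel. The HOL approach is also used in [7] and [8].

The closest work to ours is the ratio argument of [2], [3], and [5], which is the simplest earlier derivation that we know. It is brief because it rests on the renewal-reward theorem. Written out, it takes independent cycles, applies the law of large numbers to their lengths and rewards, and passes from a fixed number of cycles to a fixed time. Finally, it identifies the limit with the equilibrium mean.

Our contribution is a complete proof of Theorem 1 of [1] in which these steps are replaced by one finite sum of probabilities. The sum is an elementary case of the principle behind Kac's formula [9], Little's law [10], and Palm inversion [11], although none of these results is invoked. The Palm viewpoint on 802.11 slots is also mentioned in [12]. We claim neither the principle nor the formula as new. Compared with [1], the proof removes the whole analysis of the HOL packet. Compared with the ratio argument, the gain is smaller: the final algebra is the same, but the limit theorem and its independence hypothesis are no longer needed.

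Section II states the model and proves the theorem. Sections III and IV treat the two roots of the throughput equation and the moments of service time, and are not needed for the main proof. Section V concludes the paper.

## II. THROUGHPUT MODEL FOR THE 802.11 DCF

We first list the assumptions on the channel. We then prove the throughput equation and relate it to the input rate of the buffers.

### A. *Channel in Equilibrium*

Time is divided into mini-slots of length $a$, indexed by the integers. The mini-slots are grouped into consecutive *periods*, and the first mini-slot of each period is called *ready*. The number of attempts in a ready mini-slot determines the type of its period:

- Type 0: there is no attempt, and the period is one idle mini-slot.
- Type 1: there is one attempt, and the period is a success of length $T_S$, carrying a payload of mean duration $E[P]$.
- Type 2: there are two or more attempts, and the period is a collision of length $T_C$.

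The lengths $T_S$ and $T_C$ include the subsequent inter-frame space. As in [1], they are multiples of $a$. Remark 1 removes this restriction.

Let $\alpha$ be the probability that a mini-slot is ready, and let $\pi_k$ be the conditional probability that a ready mini-slot begins a period of type $k$. We use two assumptions, both of which are made in [1].

**Equilibrium Assumption (EA):** *The probabilities $\alpha,\pi_0,\pi_1,\pi_2$ are the same for every mini-slot.*

**Poisson Assumption (PA):** *The number of attempts in a ready mini-slot has mean $aG>0$, and takes the values 0 and 1 with the Poisson probabilities. That is,*

$$\pi_0=e^{-aG},\qquad \pi_1=aGe^{-aG},\qquad \pi_2=1-e^{-aG}-aGe^{-aG}. \tag{1}$$

Every stationary regime satisfies **EA**, including that of the renewal channel in [1]. Assumption **PA** is the modeling hypothesis in equations (1) and (2) of [1].

In the notation of [1], $P_t=1-\pi_0$ and $P_S=\pi_1/P_t$. The success probability $p$ of an attempt is the mean number of successes divided by the mean number of attempts, so **PA** gives $p=\pi_1/(aG)=e^{-aG}$.

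The throughput is the mean payload delivered per unit time. A success begins in a given mini-slot with probability $\alpha\pi_1$, so

$$\hat\lambda_{out}=\alpha\pi_1E[P]/a. \tag{2}$$

### B. *Characteristic Equation of Throughput*

**Theorem 1.** Under **EA** and **PA**, for any backoff rule, and in particular for exponential backoff with any retransmission factor and cut-off phase,

$$\hat\lambda_{out}=\frac{-p\ln(p)\,E[P]}{(1-P_t)a+P_tP_ST_S+P_t(1-P_S)T_C}=\frac{aGe^{-aG}E[P]}{e^{-aG}a+aGe^{-aG}T_S+(1-e^{-aG}-aGe^{-aG})T_C}. \tag{3}$$

**Proof:** Fix a mini-slot $m$. It lies in exactly one period, so exactly one of the following events occurs:

i. An idle period begins at $m$.

ii. A success begins at $m-j$, one event for each $j=0,\dots,T_S/a-1$.

iii. A collision begins at $m-j$, one event for each $j=0,\dots,T_C/a-1$.

By **EA**, each event in i, ii, and iii has probability $\alpha\pi_0$, $\alpha\pi_1$, and $\alpha\pi_2$, respectively. Therefore

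$$\alpha\pi_0+\frac{T_S}{a}\,\alpha\pi_1+\frac{T_C}{a}\,\alpha\pi_2=1. \tag{4}$$

Eliminating $\alpha$ between (2) and (4) gives

$$\hat\lambda_{out}=\frac{\pi_1E[P]}{\pi_0a+\pi_1T_S+\pi_2T_C}. \tag{5}$$

By (1), this is the second expression in (3). It is also the first, because $(\pi_0,\pi_1,\pi_2)=(1-P_t,\;P_tP_S,\;P_t(1-P_S))$ and $\pi_1=-p\ln p$. ∎

*Remark 1 (arbitrary lengths).* For arbitrary positive $T_S$ and $T_C$, equilibrium means that periods of type $k$ begin at a constant mean rate $\nu\pi_k$. If this type has length $L$, at most one such period can begin in $(t-L,t]$. The instant $t$ therefore lies in a period of type $k$ with probability $\nu\pi_kL$. Thus (2) and (4) hold with $\nu$ in place of $\alpha/a$, and (3) follows as before.

*Remark 2 (finite population).* Equation (5) uses only **EA**, so it is exact however the nodes interact. If $n$ nodes attempt independently in a ready mini-slot, each with probability $aG/n$, then

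$$\pi_0=(1-aG/n)^n,\qquad \pi_1=aG(1-aG/n)^{n-1}.$$

In this case (5) is Bianchi's ratio [3], and it tends to (3) as $n\to\infty$ with $G$ fixed.

*Remark 3 (role of **PA**).* Some hypothesis on the attempts is necessary for (3). A single node never collides, so its throughput does not depend on $T_C$, whereas (3) does. As in [1], we assume **PA** and do not derive it from the protocol. The related assumption of independent nodes can be inaccurate for saturated exponential backoff [13].

### C. *Balance of Input Buffers*

In [1], the equilibrium throughput is identified with the input payload rate. We now justify this identification, even when the mean backlog is infinite. Following [1], let $\hat\lambda$ be the mean number of arrivals to the network in time $t_{Suc}$, the duration of a success without its inter-frame space.

**Corollary 1.** Assume **EA** and **PA**. Suppose also that no packet is discarded, and that the backlog is almost surely finite with the same distribution in every mini-slot. Then

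$$\hat\lambda_{out}=\frac{\hat\lambda E[P]}{t_{Suc}}\qquad\text{and}\qquad p=\exp\left\{-\frac{a\hat\lambda}{t_{Suc}\,\alpha p}\right\}. \tag{6}$$

**Proof:** Let $Q_m$ be the backlog just before mini-slot $m$, where a packet is counted until its successful transmission begins. Then $Q_{m+1}-Q_m=A_m-D_m$, where $A_m$ counts the arrivals and $D_m$ indicates the beginning of a success.

For each $c>0$, the difference $\min(Q_{m+1},c)-\min(Q_m,c)$ has mean zero and absolute value at most $A_m+1$. Letting $c\to\infty$, dominated convergence gives $E[A_m]=E[D_m]$. That is,

$$a\hat\lambda/t_{Suc}=\alpha\pi_1=-\alpha p\ln p.$$

Together with (2), this gives both identities. ∎

Equations (3) and (6) thus also recover equations (15)–(17) of [1], the conclusions reached in the original proof.

## III. STABLE THROUGHPUT CONDITION FOR THE 802.11 DCF

The stable throughput condition of [1] confines $G$ between two roots of the throughput equation, whose existence is read there from a plot. It can be deduced from (3) for all positive parameter values.

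**Corollary 2.** As a function of $G>0$, the last expression in (3) attains a maximum $\hat\lambda_{max}$ at a unique point. It takes each value $y\in(0,\hat\lambda_{max})$ at exactly two points $G_S<G_L$, and it is at least $y$ precisely on $[G_S,G_L]$.

**Proof:** With $g=aG$, equation (3) reads

$$\frac{E[P]}{\hat\lambda_{out}}=T_S+\frac{a}{g}+T_C\sum_{k\ge2}\frac{g^{k-1}}{k!}. \tag{7}$$

The right side is strictly convex on $(0,\infty)$ and tends to infinity at both ends. Hence it decreases strictly to a unique minimum and then increases strictly, which gives all three assertions. ∎

For finite populations, [1] converts $[G_S,G_L]$ into a range of retransmission factors through a further modeling relation, its equations (20)–(25). That conversion is separate from Theorem 1, and we make no claim about it.

## IV. BOUNDED DELAY CONDITION FOR THE 802.11 DCF

Each buffer is modeled in [1] as a Geo/G/1 queue, whose mean delay can be finite only if the service time $X$ has a finite second moment. That moment is computed there from a system of generating functions. Its finiteness can be decided without computing it.

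### A. *Service Time of HOL Packet*

Fix $p,q\in(0,1)$ and $\alpha\in(0,1]$, where $q$ is the retransmission factor. With no cut-off phase, the HOL model of [1] has the following properties by definition:

1) After an initial stage, the packet enters phase 1 with some probability $\beta>0$. Otherwise it has been delivered.

2) In phase $i\ge1$, each sensing step independently leads to a transmission with probability $\alpha q^i$.

3) Each transmission independently succeeds with probability $p$. A failure moves the packet to phase $i+1$.

4) For some constant $C$, the initial stage lasts at most $C$. Each sensing step, together with any waiting or transmission that follows it, lasts between $a$ and $C$.

### B. *Moments under Exponential Backoff*

Criteria of the following form are known for related backoff models [14]–[16]. The lower bound below uses the same inequalities as [16].

**Theorem 2.** Under properties 1)–4), for each integer $r\ge1$, $E[X^r]<\infty$ if and only if $q^r>1-p$.

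**Proof:** Let $M_i$ be the number of sensing steps in phase $i$. This phase is reached with probability $\beta(1-p)^{i-1}$. If it is not reached, $M_i=0$. If it is, $M_i$ is geometric on $\{1,2,\dots\}$ with parameter $\alpha q^i$. A geometric variable $Y$ with parameter $x$ satisfies

$$x^{-r}=(E[Y])^r\le E[Y^r]\le E[Y(Y+1)\cdots(Y+r-1)]=r!\,x^{-r}.$$

Hence $E[M_i^r]$ lies between two fixed positive multiples of $\gamma^i$, where $\gamma=(1-p)/q^r$.

Put $M=\sum_{i\ge1}M_i$. By property 4), $aM\le X\le C(1+M)$, so it suffices to consider $E[M^r]$. Nonnegativity and Minkowski's inequality give

$$\sum_{i\ge1}E[M_i^r]\;\le\;E[M^r]\;\le\;\Big(\sum_{i\ge1}E[M_i^r]^{1/r}\Big)^r. \tag{8}$$

The left side is infinite if $\gamma\ge1$, and the right side is finite if $\gamma<1$. ∎

The case $r=1$ is the condition $p+q>1$ of [1], and the case $r=2$ is its delay condition $q>\sqrt{1-p}$. Since the inequality is strict, the left endpoint of the bounded delay region in equation (34) of [1] should be excluded.

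## V. CONCLUSION

Under equilibrium and Poisson attempts, the characteristic equation of the 802.11 DCF follows from the fact that every mini-slot lies in exactly one period. The backoff rule enters only through $G$, which explains why the retransmission factor and the cut-off phase cancel in the original calculation. The HOL model is needed only for the service time, where a comparison with a geometric series decides which moments are finite.

## APPENDIX. COMPARISON OF THE PROOFS OF THEOREM 1

Table 1 lists what each derivation uses. All three assume equilibrium and Poisson attempts.

| Ingredient | HOL proof [1] | Renewal ratio [2], [3], [5] | Section II-B |
|---|---|---|---|
| State probabilities of the HOL packet | yes | no | no |
| Large-population approximations beyond **PA** | yes | no | no |
| Renewal structure of the channel | yes | yes | no |
| Passage from periods to time | renewal limit theorem | renewal-reward theorem | finite sum (4) |

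Table 1. Ingredients of the three derivations
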